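# Solving Two Trust Region Subproblems in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Celis–Dennis–Tapia (**CDT**) problem: minimize a nonconvex quadratic over a ball, subject to a second quadratic inequality. We also allow a fixed number of linear inequalities. When the second constraint is linear, Salahi, Taati and Wolkowicz find the global minimum with three eigenvalue problems. When it is quadratic, the best published high-accuracy method that we know of takes $O(n^6)$ arithmetic operations.

We show that the general problem is as easy as a symmetric eigenvalue problem, up to logarithmic factors. A randomized algorithm solves it globally to accuracy $\varepsilon$ in $n^{\omega}\,\mathrm{polylog}(n/\varepsilon)$ bit operations, for any $\omega$ above the exponent of matrix multiplication. No convexity, strong duality or constraint qualification is assumed. The main tool is a cutting theorem for symmetric pencils. After a small perturbation, all candidate solutions lie close to about $s^2$ computable subspaces, each of dimension about $n/s$.

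**Classification code:** 90C20, 90C26, 65F15, 68Q25

## 1 Introduction

We consider the *extended CDT problem*

$$
\begin{array}{rll}
p^*:=\min & q(x):=x^TAx+2a^Tx\\
\text{s.t.} & g_0(x):=\|x\|^2-1\le 0,\\
& g_1(x):=x^TBx+2b_1^Tx-\beta_1\le 0,\\
& g_i(x):=2b_i^Tx-\beta_i\le 0,\qquad i=2,\dots,m,
\end{array}\tag{eCDT}
$$

where $A,B$ are arbitrary real symmetric $n\times n$ matrices. With $g_0$ alone this is the trust region subproblem, **TRS**. With $m=1$ and $B=0$ it is the extended trust region subproblem, **eTRS**. With $m=1$ and $B\succeq0$ it is the **CDT** problem, which arises in trust region methods for constrained optimization [8].

One generalized eigenvalue problem suffices for **TRS** [1]. A second constraint can destroy strong duality [2]. Nevertheless, Salahi, Taati and Wolkowicz [20] solve **eTRS** with at most three generalized eigenvalue problems of order at most $2n$. They use the local non-global minimizer of **TRS** [18], at which the Lagrangian Hessian has one negative eigenvalue. Yuan [24] showed that the same bound on the negative eigenvalues holds at solutions of **CDT**. However, when $B\neq0$ the eigenvectors of that Hessian move with the second multiplier, and no single eigenvalue problem of order $O(n)$ is known to locate the solution.

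Polynomial solvability of **CDT** was proved by Bienstock [5]; see also [11]. Sakaue, Nakatsukasa, Takeda and Iwata [19] reduce it to an eigenvalue problem of order $\Theta(n^2)$, at a cost of $O(n^6)$ arithmetic operations. We close the gap between this exponent and the exponent for **TRS** and **eTRS**.

**Theorem 1.1 (Complexity of eCDT).** *Fix $m\ge1$, and fix $\omega\in(2,3]$ larger than the exponent of matrix multiplication. Suppose that $\|A\|,\|B\|,\|a\|,\|b_i\|,|\beta_i|\le1$ and $0<\varepsilon<1/2$. There is a randomized algorithm that uses*

$$O\big(n^{\omega}\log^{C}(n/\varepsilon)\big),\qquad C=C(m,\omega),$$

*bit operations and, with probability at least $1-\varepsilon$, either correctly reports that (eCDT) is infeasible or returns $x$ with*

$$q(x)\le p^*+\varepsilon,\qquad g_i(x)\le\varepsilon,\quad i=0,\dots,m.$$

Only $O(\log(n/\varepsilon))$ bits of each entry are read. Scaling general data to norm one affects only the logarithm. If $B\succeq0$ and a point with all $g_i\le-\theta<0$ is known, then a short step toward it makes $x$ exactly feasible, with objective error $O(\varepsilon/\theta)$. Problem (eCDT) includes the computation of $\lambda_{\min}(A)$, for which no better exponent is known at high accuracy.

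Our method is divide and conquer. Its model is the cutting lemma of computational geometry [9]: given $n$ lines, the plane can be divided into $O(s^2)$ triangles, each crossed by at most $n/s$ of them. The eigenvalues of a diagonal pencil trace out lines, and Theorem 4.1 is an analogue for the low eigenvalues of a pencil of noncommuting matrices. A low-degree algebraic curve that follows the spectrum replaces the usual random sample of lines. This curve appears only in the analysis.

Other related work includes algorithms for a fixed number of linear constraints [15] and practical methods and relaxations for **CDT** [3, 7]. For one quadratic constraint there are linear-time methods whose cost is polynomial in $1/\varepsilon$ [13, 16]. Subspaces spanned by sampled eigenvectors are standard in parametric eigenvalue problems, e.g., [23].

### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let

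$$M(t):=(1-t)A+tB\quad(t\in\mathbb C),\qquad \mathcal C:=\operatorname{span}\{a,b_1,\dots,b_m\}.$$

For real $t$, the eigenvalues of $M(t)$ are $\lambda_1(t)\le\dots\le\lambda_n(t)$.

**Definition 1.1 (Candidate).** A vector $x\in\mathbb R^n$ with $\|x\|\le2$ is a *candidate* if

$$(M(t)-\lambda I)x\in\mathcal C\quad\text{for some } t\in[0,1]\text{ and }\lambda\le\lambda_{m+2}(t).$$

The following weak form of Yuan's theorem needs no constraint qualification.

**Lemma 1.1.** *Let $n\ge m+2$, $\|x_0\|\le3/2$ and $\theta>0$. Some candidate $x$ satisfies $q(x)\le q(x_0)$ and $g_i(x)\le g_i(x_0)+\theta$ for all $i$.*

*Proof.* Put $v_i(x):=\max\{0,g_i(x)-g_i(x_0)\}$. For $K\ge1$, let $x$ minimize the coercive $C^2$ function $q+K\sum_{i=0}^m v_i^3$. The minimum is at most $q(x_0)$. Hence $q(x)\le q(x_0)$, the minimizers stay bounded, and $v_i(x)\le\min\{\theta,1\}$ for large $K$. In particular, $\|x\|\le2$.

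With $\mu_i:=3Kv_i(x)^2$, stationarity gives $(A+\mu_0I+\mu_1B)x\in\mathcal C$. By the second order condition, this matrix is positive semidefinite on the vectors orthogonal to the $m+1$ gradients $\nabla g_i(x)$. Take $t=\mu_1/(1+\mu_1)$ and $\lambda=-\mu_0/(1+\mu_1)$. ∎

We use four known results.

**Theorem 1.2 (Polynomial Solvability, [5]).** *Consider minimizing a quadratic under a fixed number of quadratic inequalities, one of them strictly convex. In time polynomial in the input length and $\log(1/\theta)$, one can either prove infeasibility or find a point that violates each constraint by at most $\theta$ and exceeds the optimal value by at most $\theta$.*

**Theorem 1.3 (Diagonalization, [4, 21]).** *Let $H$ be Hermitian with $\|H\|\le1$. In $n^\omega(b+\log n)^{O(1)}$ bit operations, and with failure probability at most $2^{-b}$, one can find $U$ and a real diagonal $E$ such that $\|H-UEU^*\|$ and $\|U^*U-I\|$ are at most $2^{-b}$.*

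**Theorem 1.4 (Spectral Factorization, [10]).** *A smooth positive definite matrix function on the unit circle equals $Z^*Z$ there, where $Z$ and $Z^{-1}$ are holomorphic in the disc and continuous on its closure.*

**Theorem 1.5 ($L^2$ Estimate, [14, Theorem 4.4.2]).** *Let $\Psi$ be plurisubharmonic on $\mathbb C^2$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Psi}<\infty$. Then $\bar\partial v=g$ has a solution with*

$$\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Psi}.$$

The *mass* of a subharmonic function $u$ on a set is the value of the measure $\Delta u/2\pi$ on that set.

Throughout, $L$ is an integer larger than a constant depending on $m$ and $\omega$, with $n\le2^L$. We put

$$D:=L^2,\qquad\Lambda:=2^{2L}.$$

A quantity is *negligible* if it is $O(2^{-cL^2})$ for a constant $c>0$. It remains negligible after multiplication by $2^{O(L)}$.

Let $\tau_1,\dots,\tau_D$ be the zeros of the Chebyshev polynomial $T_D$, and let $\ell_1,\dots,\ell_D$ be their Lagrange polynomials. If $\deg\pi<D$, the Chebyshev coefficients of $\pi$ are at most $2\max_i|\pi(\tau_i)|$ in modulus. Since $|T_j|\le1$ on $[-1,1]$ and $|T_j(\tau)|\le e^{j|\tau|}$ on $\mathbb C$,

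$$|\pi(\tau)|\le15D\max_i|\pi(\tau_i)|\qquad\text{if }\tau\in[-1,1]\text{ or }|\tau|\le2/D.\tag{1.1}$$

Thus a scalar or matrix function on $[-1,1]$ that is negligibly close to a polynomial of degree less than $D$ is negligibly close to its interpolant at the $\tau_i$.

### 1.2 Outline

Section 2 defines regular intervals of the parameter $t$ and shows that few dyadic intervals are irregular. Section 3 shows that eigenvalues and resolvents are stable on a regular interval, apart from a small number of directions. Section 4 gives the algorithm and proves the cutting theorem and Theorem 1.1. Section 5 concludes.

## 2 On the Low Eigenvalues of a Symmetric Pencil

### 2.1 Windows and Regular Intervals

The following assumption is in force in Sections 2, 3 and 4.2. The main algorithm enforces it by a random perturbation.

**Assumption 2.1.** *We have $\|A\|,\|B\|\le2$. The integer $r$ satisfies $L^{10}\le r\le n/(10L^2)$, and*

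$$\lambda_{k+r}(t)-\lambda_k(t)\ge2^{-L}\qquad\text{for all }t\in[0,1],\ 1\le k\le n-r.\tag{2.1}$$

Put $r':=\lfloor r/L^8\rfloor$ and $p:=r/L^9$.

**Definition 2.1 (Window).** A *window* at $t_0\in[0,1]$ is a pair $(k,\eta)$ with $r\le k\le2r$, $\eta\ge2^{-2L}$, and

$$\lambda_{k+r'}(t_0)-\lambda_{k-r'}(t_0)\le\eta,\qquad\lambda_{3r}(t_0)-\lambda_k(t_0)\ge L^6\eta.$$

**Lemma 2.1.** *At every $t_0\in[0,1]$ there is a window that satisfies the three inequalities involving $\eta$ with a factor $2$ to spare.*

*Proof.* For $r\le k\le2r$, let $d_k:=\lambda_{3r}(t_0)-\lambda_k(t_0)\in[2^{-L},4]$. Suppose that $d_{k-r'}-d_{k+r'}>d_k/(4L^6)$ whenever $r+r'\le k\le2r-r'$. Then

$$d_r\ge\big(1+1/(4L^6)\big)^{\lfloor r/(2r')\rfloor}2^{-L}>4,$$

a contradiction. Choose $k$ for which the supposed inequality fails, and set $\eta=d_k/(2L^6)$. ∎

By an *interval* we now mean a closed dyadic subinterval $[t_0-\rho,t_0+\rho]$ of $[0,1]$ with length at least $2^{-6L}$. For each interval, fix any window $(k,\eta)$ at its midpoint $t_0$. We use the local coordinate $\tau$ defined by $t=t_0+\rho\tau$.

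For $\delta\in\mathcal D:=\{2^j:j\in\mathbb Z,\ |j|\le3L\}$ and $(t,\nu)\in\mathbb C^2$, define

$$u_\delta(t,\nu):=\tfrac12\log\det\big((M(t)-\nu I)^*(M(t)-\nu I)+\delta^2I\big).$$

By the Cauchy–Binet formula, the determinant is a sum of squared moduli of polynomials. So $u_\delta$ is smooth and plurisubharmonic. Writing it in terms of singular values shows that it is $O(n/\delta)$-Lipschitz.

**Definition 2.2 (Regular Interval).** An interval is *regular* if there is a function $\hat\nu$, holomorphic near the disc $|\tau|\le4D$, such that:

1. $|\hat\nu(0)-\lambda_k(t_0)|\le3\eta$;
2. the function $\tau\mapsto\sum_{\delta\in\mathcal D}u_\delta(t_0+\rho\tau,\hat\nu(\tau))$ has mass at most $p$ on that disc.

Informally, $\hat\nu$ passes through the window and crosses few eigenvalues, at every scale.

### 2.2 Counting Irregular Intervals using an Algebraic Curve

We first find one curve of low degree that passes through all the windows. The construction follows Bombieri [6] and Demailly [12], with a random polynomial as in [22].

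**Lemma 2.2.** *There is a polynomial $P(t,\nu)$ of degree $d=O(L^9n/r)$ such that, for every interval, $P(t_0,\cdot)$ is not identically zero and has a zero with $|\nu-\lambda_k(t_0)|\le3\eta$.*

*Proof.* Let $\gamma:=2^{-3L}$, $\alpha:=C_1L/r'$ and $\psi:=\alpha u_\gamma$, where the constant $C_1$ is chosen below. Since $r'\ge L^2$, we have $\alpha\le1$ for large $L$. The implied constants in the estimates that follow are therefore independent of $C_1$.

Choose $\varrho=2^{-O(L)}$ so that $\psi$ varies by at most $1$ on each ball of radius $\varrho$. Let $\mathcal H$ be the space of entire functions on $\mathbb C^2$ with

$$\|F\|_{\mathcal H}^2:=\int|F|^2e^{-2\psi}(1+|z|^2)^{-4}<\infty.$$

The mean value inequality on a ball of radius $\varrho$ gives

$$|F(z)|\le2^{O(L)}e^{\psi(z)}(1+|z|)^4\|F\|_{\mathcal H}.\tag{2.2}$$

Since $e^{\psi(z)}\le(C(1+|z|))^{\alpha n}$, every $F\in\mathcal H$ is a polynomial of degree at most $\alpha n+4$.

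Now let $|z_0|\le10$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $|z-z_0|\le\varrho/2$, vanishes for $|z-z_0|\ge\varrho$, and has gradient $O(1/\varrho)$. Apply Theorem 1.5 with

$$g=\bar\partial\chi,\qquad\Psi=2\psi+4\log|z-z_0|.$$

The solution $v$ is holomorphic near $z_0$. It vanishes at $z_0$, because $|z-z_0|^{-4}$ is not integrable there. Thus $F:=\chi-v$ is entire, $F(z_0)=1$, and $\|F\|_{\mathcal H}\le2^{O(L)}e^{-\psi(z_0)}$.

Let $(F_j)$ be an orthonormal basis of $\mathcal H$, and put $K(z):=(\sum_j|F_j(z)|^2)^{1/2}$. This is the norm of evaluation at $z$. The preceding construction and (2.2) give

$$|\log K(z)-\psi(z)|=O(L)\qquad\text{for }|z|\le10.$$

Let $P:=\sum_j\xi_jF_j$, where the $\xi_j$ are independent standard complex Gaussians. Then $P(z)/K(z)$ is a standard complex Gaussian. Hence both $|P(z)|e^{-\psi(z)}$ and its reciprocal have expectation at most $2^{O(L)}$ for $|z|\le10$.

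For an interval, put $z_0:=(t_0,\lambda_k(t_0))$. Write $\operatorname{av}$ for the average over the circle $t=t_0$, $|\nu-\lambda_k(t_0)|=3\eta$. There are $2^{O(L)}$ intervals, so some realization of $P$ satisfies

$$|P(z_0)|e^{-\psi(z_0)}+\operatorname{av}\big(e^\psi/|P|\big)\le2^{O(L)}$$

for all of them. In particular, $P(t_0,\cdot)\not\equiv0$. Concavity of the logarithm gives

$$\operatorname{av}\log|P|-\log|P(z_0)|\ge\operatorname{av}\psi-\psi(z_0)-O(L).\tag{2.3}$$

We have $\psi(t_0,\nu)=\frac\alpha2\sum_i\log(|\lambda_i(t_0)-\nu|^2+\gamma^2)$, and every term is subharmonic. For $|i-k|\le r'$, the argument of the logarithm is at most $2\eta^2$ at the center and at least $4\eta^2$ on the circle. Therefore

$$\operatorname{av}\psi-\psi(z_0)\ge\alpha r'\log2=C_1L\log2.$$

Choose $C_1$ so that the right side of (2.3) is positive. Then $\log|P(t_0,\cdot)|$ violates the mean value property, so $P(t_0,\cdot)$ has a zero in the closed disc. ∎

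**Theorem 2.1 (Few Irregular Intervals).** *At most $O(L^{22}(n/r)^2)$ intervals are irregular. Every interval of length $2^{-6L}$ is regular.*

*Proof.* Take $P$ from Lemma 2.2. Reduce it to its squarefree part and remove the factors that depend only on $t$. The conclusion of that lemma is unaffected.

The resultant of $P$ and $\partial_\nu P$ with respect to $\nu$ is a nonzero polynomial in $t$. Its zero set $\mathcal Z$ has at most $2d^2$ points, and it includes the zeros of the leading coefficient $P_0(t)$ of $P(t,\cdot)$. Near a closed disc that avoids $\mathcal Z$, the roots $\nu_i(t)$ of $P(t,\cdot)$ are holomorphic.

For $\delta\in\mathcal D$, the function

$$U_\delta(t):=n\log|P_0(t)|+\sum_iu_\delta(t,\nu_i(t))$$

is subharmonic outside $\mathcal Z$. We have

$$u_\delta(t,\nu)\le n\log(1+|t|)+n\log\max\{1,|\nu|\}+\text{const}.$$

By Landau's inequality, $|P_0(t)|\prod_i\max\{1,|\nu_i(t)|\}$ is at most the Euclidean norm of the coefficients of $P(t,\cdot)$. Consequently,

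$$U_\delta(t)\le2nd\log(1+|t|)+\text{const}.$$

So $U_\delta$ extends subharmonically across $\mathcal Z$, and Jensen's formula bounds its total mass by $2nd$.

Consider an interval whose disc $|t-t_0|\le4D\rho$ avoids $\mathcal Z$ and carries mass at most $p$ for $\sum_\delta U_\delta$. This interval is regular: take for $\hat\nu$ the root supplied by Lemma 2.2. Among the discs of intervals of a given length, each point belongs to $O(D)$. The number of irregular intervals of that length is therefore

$$O\big(D(d^2+Lnd/p)\big)=O\big(L^{21}(n/r)^2\big).$$

There are $6L+1$ lengths, which proves the first claim.

For length $2^{-6L}$, take $\hat\nu\equiv\lambda_k(t_0)$. Each $u_\delta$ varies by $O(nD\rho/\delta)=O(D2^{-2L})$ on $|\tau|\le8D$. By Jensen's formula, the total mass on $|\tau|\le4D$ is less than $1\le p$. ∎

## 3 Stability on Regular Intervals

### 3.1 Stability of the Graph

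Small mass means that the graph of a holomorphic matrix function moves little in the Frobenius norm.

**Lemma 3.1.** *Let $H$ be an $n\times n$ matrix function, holomorphic near a closed disc centered at $0$, and let $\delta>0$. Suppose that $u:=\frac12\log\det(H^*H+\delta^2I)$ has mass $p_\delta$ on the disc. Then there is a holomorphic $2n\times n$ function $\Theta=\begin{bmatrix}\Theta_1\\ \Theta_2\end{bmatrix}$ on the open disc, with $\Theta_2$ invertible, such that*

$$H\Theta_2=\delta\Theta_1,\qquad\|\Theta\|\le1,\qquad n-\|\Theta(0)\|_F^2\le5p_\delta.$$

*On the concentric closed disc of half the radius,*

$$\|\Theta(\tau)-\Theta(0)\|_F^2\le15p_\delta.$$

*Proof.* Rescale to the unit disc. Factor $H^*H+\delta^2I=Z^*Z$ on the circle by Theorem 1.4. Put $\Theta_1:=HZ^{-1}$ and $\Theta_2:=\delta Z^{-1}$. Then $\Theta^*\Theta=I$ on the circle, so $\|\Theta\|\le1$ inside.

Let $\sigma_\tau$ be harmonic measure at $\tau$. Since $\int\Theta\,d\sigma_\tau=\Theta(\tau)$,

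$$v(\tau):=n-\|\Theta(\tau)\|_F^2=\min_W\int\|\Theta-W\|_F^2\,d\sigma_\tau,$$

where $W$ ranges over constant matrices. For $|\tau|\le1/2$ we have $\sigma_0/3\le\sigma_\tau\le3\sigma_0$. Hence

$$v(0)\le3v(\tau),\qquad\|\Theta(\tau)-\Theta(0)\|_F^2\le3v(0).$$

The inequality $1-y\le-\log y$ gives

$$v\le-\log\det(\Theta^*\Theta)=2(\log|\det Z|-u).$$

The function $\log|\det Z|$ is harmonic and agrees with $u$ on the unit circle. By Jensen's formula, the average of $\log|\det Z|-u$ over $|\tau|=1/2$ is at most $p_\delta\log2$. Therefore $v(0)\le6p_\delta\log2\le5p_\delta$. ∎

On a regular interval we apply this lemma to

$$H(\tau):=M(t_0+\rho\tau)-\hat\nu(\tau)I,\qquad|\tau|\le4D.$$

Here $\sum_{\delta\in\mathcal D}p_\delta\le p$.

### 3.2 Stability of the Eigenvalues

The algorithm does not know $\hat\nu$, so it interpolates the $k$th eigenvalue instead. For any interval, let $\nu$ be a real polynomial of degree less than $D$ with

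$$|\nu(D\tau_i)-\lambda_k(t_0+\rho D\tau_i)|\le\eta,\qquad i=1,\dots,D.\tag{3.1}$$

Put

$$X(\tau):=M(t_0+\rho\tau)-\nu(\tau)I,\qquad\kappa:=L^3\eta.\tag{3.2}$$

Then $2^{-2L}\le\kappa\le1$. By (1.1), $\|X(\tau)\|=O(D^2)$ for $|\tau|\le2$.

**Lemma 3.2.** *On a regular interval:*

1. *$|\nu(\tau)-\hat\nu(\tau)|=O(\kappa/L)$ for complex $|\tau|\le2$;*
2. *$\lambda_k(X(\tau))\le\kappa$ and $\lambda_{4r}(X(\tau))\ge2L^2\kappa$ for $\tau\in[-1,1]$.*

*Proof.* We first bound $\hat\nu$. Apply Lemma 3.1 with $\delta=8\ge\|H(0)\|$. Then $\|\Theta_1(0)\|_F\le\|\Theta_2(0)\|_F$, so for $|\tau|\le2D$,

$$\|\Theta_2(\tau)\|_F\ge\sqrt{(n-5p)/2}-\sqrt{15p}\ge\sqrt n/2.$$

Thus $\|\Theta_2(\tau)\|\ge1/2$, while $\|H(\tau)\Theta_2(\tau)\|\le8$. Hence $H(\tau)$ has a singular value at most $16$, and

$$|\hat\nu(\tau)|=O(D)\qquad\text{for }|\tau|\le2D.\tag{3.3}$$

Next fix a real $\tau$ with $|\tau|\le2D$, and let $t=t_0+\rho\tau$. The normal matrices $H(0)$ and $H(\tau)$ have eigenvalues

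$$w_i:=\lambda_i(t_0)-\hat\nu(0),\qquad z_l:=\lambda_l(t)-\hat\nu(\tau).$$

Let $S_{il}$ be the squared inner product of the corresponding vectors in orthonormal eigenbases. As in the Hoffman–Wielandt theorem, $S$ is doubly stochastic.

For $\delta\in\mathcal D$, put $N(\tau):=(H(\tau)^*H(\tau)+\delta^2I)^{-1/2}$ and

$$\Xi:=N(\tau)\begin{bmatrix}\delta I&-H(\tau)\end{bmatrix},\qquad Y:=\begin{bmatrix}H(0)\\ \delta I\end{bmatrix}N(0).$$

The rows of $\Xi$ are orthonormal, and so are the columns of $Y$. Take $\Theta$ from Lemma 3.1 for this $\delta$. Since $\Xi\Theta(\tau)=0$, we have $\|\Xi\Theta(0)\|_F^2\le15p_\delta$. Also $\Theta(0)=YW$, where $\|W\|\le1$ and $\operatorname{tr}(I-WW^*)\le5p_\delta$. It follows that $\|\Xi Y\|_F^2\le20p_\delta$. Writing this in the two eigenbases and summing over $\delta$ gives

$$\sum_{i,l}S_{il}\sum_{\delta\in\mathcal D}\frac{\delta^2|w_i-z_l|^2}{(|w_i|^2+\delta^2)(|z_l|^2+\delta^2)}\le20p.\tag{3.4}$$

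Call $(i,l)$ *distant* if $|w_i-z_l|\ge\frac13\max\{|w_i|,|z_l|,\eta\}$. Choosing $\delta$ between this maximum and its double shows that the inner sum in (3.4) is then at least $1/144$. The distant pairs therefore have total weight $O(p)<r'$. A rectangle $\mathcal I\times\mathcal J$ of indices has weight at least $|\mathcal I|+|\mathcal J|-n$. We conclude:

$$\text{no rectangle with }|\mathcal I|+|\mathcal J|\ge n+r'\text{ consists of distant pairs.}\tag{3.5}$$

By the definitions of a window and a regular interval, $|\operatorname{Im}w_i|\le3\eta$ for all $i$, and $|w_i|\le4\eta$ for $|i-k|\le r'$. If $|\operatorname{Im}\hat\nu(\tau)|>8\eta$, then all pairs with $|i-k|\le r'$ would be distant, contrary to (3.5). So every $w_i$ and $z_l$ has imaginary part at most $8\eta$ in modulus.

It follows that a pair is distant whenever its real parts lie on opposite sides of $(\theta,2\theta)$ or of $(-2\theta,-\theta)$, for some $\theta\ge8\eta$. Now (3.5) excludes each of the following:

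- $\operatorname{Re}z_k\ge16\eta$, using the rectangle $i\le k+r'$, $l\ge k$;
- $\operatorname{Re}z_k\le-16\eta$, using $i\ge k-r'$, $l\le k$;
- $\operatorname{Re}z_{4r}\le L^6\eta/4$, using $i\ge3r$, $l\le4r$, where $\operatorname{Re}w_i\ge L^6\eta/2$.

Thus, for real $|\tau|\le2D$,

$$|\lambda_k(t)-\hat\nu(\tau)|\le24\eta,\qquad\lambda_{4r}(t)-\operatorname{Re}\hat\nu(\tau)\ge L^6\eta/4.\tag{3.6}$$

By (3.3), the Taylor polynomial $\pi$ of $\hat\nu$ of degree $D-1$ is within $\eta$ of $\hat\nu$ on $|\tau|\le D$. By (3.1) and (3.6), $|\nu-\pi|\le26\eta$ at the nodes $D\tau_i$. Applying (1.1) in the variable $\tau/D$ gives $|\nu-\pi|=O(D\eta)=O(\kappa/L)$ on $|\tau|\le2$. This proves item 1. Item 2 follows from item 1 and (3.6). ∎

### 3.3 Stability of the Resolvent

We consider shifts $\zeta\in\mathbb C$ with

$$\kappa\le|\zeta|\le3\Lambda,\qquad\operatorname{dist}(\zeta,[-\Lambda,\Lambda])\ge|\zeta|/2.\tag{3.7}$$

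The resolvent may have poles very close to the interval. They affect only a few directions.

**Lemma 3.3.** *Let the interval be regular, let $\zeta$ satisfy (3.7), and write $(X(\tau)-\zeta I)^{-1}=\sum_lR_l\tau^l$ near $0$. Then*

$$\sum_{l<D}4^l\|R_lw\|^2\le(64/\kappa)^2\|w\|^2$$

*for all $w$ in a subspace of $\mathbb C^n$ of codimension $O(Dp)$.*

*Proof.* Choose $\delta\in\mathcal D$ with $\delta\le|\zeta|<2\delta$, and take $\Theta$ from Lemma 3.1. Put $h:=(\zeta+\nu-\hat\nu)/\delta$. By Lemma 3.2, $|h|\le3$ and $|h-h(0)|=O(1/L)$ on $|\tau|\le2$. Define

$$G:=\delta^{-1}(X-\zeta I)\Theta_2=\Theta_1-h\Theta_2.$$

Then $G=G(0)+E_1+E_2$, where

$$E_1:=\Theta_1-\Theta_1(0)-h(0)(\Theta_2-\Theta_2(0)),\qquad E_2:=(h(0)-h)\Theta_2.$$

On $|\tau|\le2$ we have $\|E_1\|_F^2=O(p)$ and $\|E_2\|\le1/64$.

The matrix $X(0)$ is real symmetric with spectrum in $[-\Lambda,\Lambda]$. So (3.7) gives $\|\Theta_2(0)y\|\le2\|G(0)y\|$ for all $y$. Consequently $\|\Theta_1(0)y\|\le7\|G(0)y\|$ and $\|\Theta(0)y\|\le8\|G(0)y\|$. All but $O(p)$ singular values of $\Theta(0)$ are at least $1/2$. Hence all but $O(p)$ singular values of $G(0)$ are at least $1/16$.

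Let $\mathcal P$ be the space of $\mathbb C^n$-valued power series modulo $\tau^D$, with squared norm $\sum_{l<D}4^l\|y_l\|^2$. Write $[F]$ for multiplication by a matrix function $F$ on $\mathcal P$. If $F$ is holomorphic near $|\tau|\le2$, then Parseval's identity gives

$$\|[F]\|\le\max_{|\tau|=2}\|F\|,\qquad\|[F]\|_F^2\le D\max_{|\tau|=2}\|F\|_F^2.$$

Thus $[E_1]$ has $O(Dp)$ singular values above $1/64$, and $[G(0)]$ has $O(Dp)$ singular values below $1/16$. It follows that $\|[G]y\|\ge\|y\|/32$ on a subspace $\mathcal Y\subseteq\mathcal P$ of codimension $O(Dp)$.

Since $G(0)$ is invertible, so is $[G]$. Multiplication by the resolvent series equals $\delta^{-1}[\Theta_2][G]^{-1}$. On $[G]\mathcal Y$ its norm is at most $32/\delta\le64/\kappa$. Intersect $[G]\mathcal Y$ with the constant vectors. ∎

## 4 Algorithm and Subproblems for eCDT

The following theorem drives the recursion. We prove it in Section 4.2.

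**Theorem 4.1 (Cutting Theorem).** *Under Assumption 2.1, there are $O(L^{22}(n/r)^2)$ nonzero subspaces of $\mathbb R^n$, each of dimension at most $10L^2r$, such that every candidate is within $2^{-L}$ of one of them.*

*For data with $O(L)$-bit entries, orthonormal bases of such subspaces can be computed, with negligible error and negligible failure probability, in $n^\omega(n/r)^2L^{O(1)}$ bit operations.*

### 4.1 Main Algorithm

Choose a large constant $C_2$ and then a large constant $C_3$. Put

$$\varepsilon_1:=\frac{\varepsilon}{C_2n},\qquad L:=\lceil C_3\log_2(n/\varepsilon)\rceil,\qquad s:=L^{\lceil29/(\omega-2)\rceil},$$

so that $2^{-L}\le\varepsilon_1/(100n^2)$. These values stay fixed throughout the recursion. The data of each instance are rounded to $O(L)$ bits, with error at most $2^{-L}$ in norm. The constraint $g_0$ is kept exact.

> **Algorithm 4.1.** **INPUT:** an instance of (eCDT), which is the root of a tree.
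>
> **FOR** each instance in the tree, of dimension $n'$:
>
> - **IF** $n'<s^2L^2$, it is a leaf. Relax its constraints by $\varepsilon/8$ and apply Theorem 1.2 with $\theta=\varepsilon/8$.
> - **ELSE** add to its objective matrix a diagonal matrix $E$ with independent entries uniform on $[0,\varepsilon_1]$. Apply Theorem 4.1 with $r=\lceil n'/s\rceil$. For each basis $U$, create a child by substituting $x=Uy$.
>
> **OUTPUT:** the best point returned by a leaf, mapped back to $\mathbb R^n$. If no leaf returns a point, report infeasibility.

The perturbation is analyzed by a crude version of Wegner's estimate.

**Lemma 4.1.** *At each nonleaf, the perturbed pencil satisfies (2.1), except with negligible probability.*

*Proof.* Let $w:=\varepsilon_1/n^2$, and fix $t$ and $\theta$. Let $N(E)$ count the eigenvalues of $M(t)+(1-t)E$ that are at most $\theta$, where $M$ is the unperturbed pencil. Because of the factor $1-t$, we also add the same matrix $E$ to $B$ in the perturbation step of Algorithm 4.1. This changes $g_1$ by $O(\varepsilon_1)$ on $\|x\|\le2$. The perturbed pencil is then $M(t)+E$, and $N(E)$ refers to this matrix from now on.

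The number of its eigenvalues in $(\theta,\theta+w]$ is $N(E-wI)-N(E)$. The laws of $E$ and $E-wI$ have total variation distance at most $n'w/\varepsilon_1$. Since $0\le N\le n'$, the expected number is at most $1$.

By interlacing, changing one entry of $E$ changes this number by at most $1$. McDiarmid's inequality bounds the probability that it is at least $r+1$ by $e^{-2r^2/n'}\le e^{-2L^2}$.

Take a union bound over a grid of spacing $w/100$ in $(t,\theta)\in[0,1]\times[-3,3]$. It has $2^{O(L)}$ points. A failure of (2.1), even after rounding, would place $r+1$ eigenvalues in one of the grid windows. ∎

**Proof of Theorem 1.1.** At a nonleaf we have $L^{10}\le r\le n'/(10L^2)$. By Theorem 4.1, the dimensions $n_c$ of its children satisfy

$$\sum_cn_c^\omega\le O(L^{22}s^2)\left(\frac{20L^2n'}{s}\right)^\omega\le\tfrac12(n')^\omega,$$

because $s^{\omega-2}\ge L^{29}$ and $\omega\le3$. Hence the sum of $(n')^\omega$ over the tree is at most $2n^\omega$. There are at most $2n^\omega$ nodes, and the depth is $O(\log n)$. The matrix norms grow by $O(\varepsilon_1)$ per level, so they remain at most $2$.

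A nonleaf costs $(n')^\omega L^{O(1)}$ bit operations, and a leaf costs $L^{O(1)}$. This gives the stated running time. The total failure probability is negligible, and hence at most $\varepsilon$. We halt any run that exceeds the time bound.

Suppose that no failure occurs. At a node of depth $j$, the functions of the instance agree within $O((j+1)\varepsilon_1)$, on $\|y\|\le2$, with the original functions composed with an isometry.

If (eCDT) is feasible, start at the root with an optimal point. At a nonleaf, Lemma 1.1 replaces the current point by a candidate for the perturbed instance. Theorem 4.1 then replaces that candidate by a point of some child. These two steps increase each function value by at most $O(\varepsilon_1)$. In particular, the norm of the current point stays below $3/2$.

For large $C_2$, some leaf therefore has a point with objective at most $p^*+\varepsilon/8$ and all constraints at most $\varepsilon/8$. So infeasibility is never reported wrongly. The best returned point has leaf objective at most $p^*+\varepsilon/4$, and every returned point has leaf constraints at most $\varepsilon/4$. Mapping back to $\mathbb R^n$ adds at most $\varepsilon/4$ to each value. ∎

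### 4.2 Subproblems

#### 4.2.1 A Rational Filter

We select the low eigenvalues with the decreasing function

$$\phi(\xi):=\frac1{1+e^{\xi/\kappa}}.$$

Pole expansions of this function are well known [17]. We need one whose poles satisfy (3.7).

**Lemma 4.2.** *There is a function $f(\xi)=\sum_{j=1}^Jc_j/(\xi-\zeta_j)$, with $J=O(L^3)$ and $|c_j|\le2^{O(L)}$, such that $f-\phi$ is negligible on $[-\Lambda,\Lambda]$. Its poles are explicit and satisfy (3.7).*

*Proof.* Consider the polygon

$$\Omega:=\{\zeta:\ |\operatorname{Re}\zeta|\le2\Lambda,\ |\operatorname{Im}\zeta|\le\kappa+|\operatorname{Re}\zeta|\}.$$

On $\Omega$ we have $|\phi|\le3$. Indeed, if $|\operatorname{Re}\zeta|\le\kappa/2$, then $\operatorname{Re}e^{\zeta/\kappa}>0$. Otherwise $|1+e^{\zeta/\kappa}|\ge1-e^{-1/2}$. Every point of $\partial\Omega$ satisfies (3.7).

Divide $\partial\Omega$ into $O(L)$ segments, each of length at most $|\zeta_0|/4$, where $\zeta_0$ is its midpoint. Let $\xi\in[-\Lambda,\Lambda]$. On such a segment, a geometric series approximates $\zeta\mapsto1/(\zeta-\xi)$ within $O(4^{-D}/|\zeta_0|)$ by a polynomial of degree less than $D$.

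In Cauchy's formula for $\phi(\xi)$, replace this kernel on each segment by its interpolant at the $D$ Chebyshev nodes of the segment. By (1.1), the error is negligible and the weights are at most $2^{O(L)}$. These nodes are the $\zeta_j$. ∎

#### 4.2.2 Solving the Interval Subproblem

> **Algorithm 4.2.** **INPUT:** an interval.
>
> 1. Find a window, and form $\nu$, $X$ and $\kappa$ as in (3.1) and (3.2).
> 2. For the poles in Lemma 4.2, expand $R_j(\tau):=(X(\tau)-\zeta_jI)^{-1}=\sum_lR_{jl}\tau^l$. Form
> $$\Gamma:=\sum_{j\le J}\sum_{l<D}4^lR_{jl}^*R_{jl}.$$
> Let the columns of $Q$ be an orthonormal eigenbasis for the eigenvalues of $\Gamma$ that are at most $2^{6L}$.
> 3. Form the scalar polynomial $T(\tau):=\sum_i\ell_i(\tau)\operatorname{tr}\big(Q^*\phi(X(\tau_i))Q\big)$.
> 4. **REJECT** the interval unless all of the following hold:
>    - (a) $\dim\ker Q^T\le r$;
>    - (b) $T\ge m+3$ on $[-1,1]$;
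>    - (c) $\lambda_{4r}(X(\tau_i))\ge L^2\kappa$ for every $i$.
> 5. Let $\mathcal E_i$ be spanned by the $4r$ lowest eigenvectors of $X(\tau_i)$. Form the complex span
> $$\mathcal V:=\ker Q^T+\mathcal C+\sum_i\mathcal E_i+\sum_{i,j}R_j(\tau_i)\mathcal C.$$
>
> **OUTPUT:** the real subspace $\operatorname{Re}\mathcal V$.

As generators of $\mathcal V$ we use orthonormal bases of $\ker Q^T$, $\mathcal C$ and the $\mathcal E_i$, together with the images of the basis of $\mathcal C$ under the $R_j(\tau_i)$. Their number is at most

$$r+4rD+(m+1)(DJ+1)\le5L^2r.$$

Their real and imaginary parts span the output, so its dimension is at most $10L^2r$.

**Lemma 4.3.** *Every regular interval is accepted.*

*Proof.* By Lemma 3.3, the form of $\Gamma$ is at most $J(64/\kappa)^2\le2^{5L}$ on the unit vectors of a subspace of codimension $O(JDp)=O(r/L^4)$. Thus $\dim\ker Q^T=O(r/L^4)$, which gives (a).

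By Lemma 3.2, for each $\tau\in[-1,1]$ at least $r$ eigenvalues of $\phi(X(\tau))$ are at least $\phi(\kappa)>1/4$. Since $0\preceq\phi(X)\preceq I$,

$$\operatorname{tr}\big(Q^*\phi(X(\tau))Q\big)\ge r/4-O(r/L^4)\ge r/8.$$

The first paragraph of the next proof, which does not use the tests, shows that $T$ differs negligibly from this trace. This gives (b). Condition (c) follows from Lemma 3.2. ∎

**Lemma 4.4.** *Suppose that an interval is accepted, whether or not it is regular. Every candidate whose parameter $t$ lies in this interval is within $2^{-L-1}$ of a combination of the generators of $\mathcal V$ with coefficients at most $2^{O(L)}$.*

*Proof.* The choice of $Q$ gives $\|R_{jl}Q\|\le2^{3L-l}$ for $l<D$. The polynomial

$$(X(\tau)-\zeta_jI)\sum_{l<D}R_{jl}Q\tau^l-Q$$

vanishes to order $D$ at $0$ and has norm at most $2^{O(L)}$ on $|\tau|\le2$. By the Schwarz lemma it is negligible on $[-1,1]$. There we also have $\|R_j\|\le2/\kappa$. Thus $R_jQ$ is negligibly close on $[-1,1]$ to a polynomial of degree less than $D$. Since $R_j^T=R_j$, we obtain

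$$Q^TR_j(\tau)\approx\sum_i\ell_i(\tau)Q^TR_j(\tau_i),\tag{4.1}$$

where $\approx$ denotes a negligible difference. By Lemma 4.2, (4.1) also holds with $\phi(X)$ in place of $R_j$, and $T(\tau)\approx\operatorname{tr}(Q^*\phi(X(\tau))Q)$.

Let $x$ be a candidate, with $(M(t)-\lambda I)x=c\in\mathcal C$ and $t=t_0+\rho\tau$. If $\lambda<-2^{L+3}$, then $\|x+c/\lambda\|\le4/|\lambda|\le2^{-L-1}$, and we are done.

Otherwise, $\xi:=\lambda-\nu(\tau)$ lies in $[-\Lambda,\Lambda]$ and $\|c\|\le2^{O(L)}$. By (b), $\operatorname{tr}\phi(X(\tau))\ge m+2$. The function $\phi$ is decreasing with values in $(0,1)$, and $\xi\le\lambda_{m+2}(X(\tau))$. Therefore

$$\phi(\xi)\ge\phi\big(\lambda_{m+2}(X(\tau))\big)\ge1/n.\tag{4.2}$$

From $(X(\tau)-\xi I)x=c$ we get

$$\frac{x}{\xi-\zeta_j}=R_j(\tau)x+\frac{R_j(\tau)c}{\xi-\zeta_j}.$$

Multiply by $c_jQ^T$, sum over $j$, and use Lemma 4.2 and (4.1). This gives $Q^T\phi(\xi)x\approx Q^Tv$, where

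$$v:=\sum_i\ell_i(\tau)\Big(\phi(X(\tau_i))x+\sum_j\frac{c_j}{\xi-\zeta_j}R_j(\tau_i)c\Big).$$

By (c), $\phi(X(\tau_i))x$ is within $2e^{-L^2}$ of $\mathcal E_i$. The rows of $Q^T$ are orthonormal, so $\phi(\xi)x-v$ is negligibly close to $\ker Q^T$. Hence $\phi(\xi)x$ is negligibly close to a combination of the generators with coefficients at most $2^{O(L)}$. Divide by $\phi(\xi)$ and use (4.2). ∎

#### 4.2.3 Bisection and Finite Precision

**Proof of Theorem 4.1.** Apply Algorithm 4.2 to $[0,1]$, and bisect every rejected interval. Theorem 2.1 holds for any assignment of windows, so it holds for those chosen by the algorithm. By that theorem and Lemma 4.3, bisection stops by length $2^{-6L}$ and visits $O(L^{22}(n/r)^2)$ intervals. The accepted intervals cover $[0,1]$. Lemma 4.4, after taking real parts, gives the covering property.

It remains to bound the cost for one interval. Write $X(\tau)=\sum_iX_i\tau^i$. The Taylor coefficients satisfy

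$$R_{jl}=-R_{j0}\sum_{i=1}^lX_iR_{j,l-i},\qquad l\ge1.$$

Thus Algorithm 4.2 needs $L^{O(1)}$ matrix products and Hermitian diagonalizations. The latter also supply the resolvents and the matrices $\phi(X(\tau_i))$. A basis of $\mathcal C$ comes from exact Gram–Schmidt orthogonalization of $m+1$ vectors, followed by approximate normalization. Test (b) is decided by Sturm sequences for the rounded polynomial.

All matrices have norm at most $2^{O(L^3)}$. The recurrence has depth less than $D$ and amplifies errors by at most $2^{O(L^3)}$. Working to accuracy $2^{-L^4}$, with Theorem 1.3, therefore leaves absolute errors below $2^{-L^3}$. Each computed eigenbasis is this close to an exact eigenbasis of an equally close Hermitian matrix.

These errors do not affect the proofs, for three reasons:

- Lemma 2.1, condition (3.1) and the three tests all leave slack.
- About $Q$, we used only the bound $Q^*\Gamma Q\preceq2^{O(L)}I$ and the bound on its codimension. The gap between $2^{5L}$ and $2^{6L}$ preserves the latter.
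- About $\mathcal E_i$, we used only that it nearly contains $\phi(X(\tau_i))x$. By Lemma 4.2 and the resolvent identity, $\phi$ changes negligibly under the backward error.

In particular, no individual eigenvector needs to be well conditioned.

Finally we compute an orthonormal basis. Let the columns of $W$ be the real and imaginary parts of the computed generators. There are at most $10L^2r\le n$ columns. Add to each entry an independent number uniform on $[0,2^{-L^2}]$, rounded to working accuracy. By the coefficient bound in Lemma 4.4, each candidate for this interval is within $2^{-L}$ of the range of the perturbed $W$.

Condition on all but one column, and take a unit vector orthogonal to the others. It has a coordinate of size at least $n^{-1/2}$. So the remaining column is at distance at least $2^{-2L^2}$ from their span, except with negligible probability. A union bound gives $\sigma_{\min}(W)\ge2^{-2L^2}/\sqrt n$. One more diagonalization now yields the basis $W(W^TW)^{-1/2}$ with negligible error.

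The cost per interval is $n^\omega L^{O(1)}$ bit operations, and the total failure probability is negligible. ∎

## 5 Conclusion

A second quadratic constraint does not raise the exponent of $n$ in the cost of solving a trust region subproblem. Like **TRS** and **eTRS**, the **CDT** problem can be solved globally and to high accuracy in the time of polylogarithmically many matrix multiplications. This remains true with a duality gap, an indefinite second constraint, and a fixed number of linear inequalities.

The result is a worst-case bound. Its power of the logarithm is large, we have not tried to reduce it, and we report no numerical tests. For larger numbers of quadratic constraints, the natural next step is a cutting theorem for pencils with several parameters. Our proof does not supply one, since it relies on spectral factorization in one variable and on the finiteness of the set of branch points.
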